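\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\low}{\textit{\textbf{l}}}
\newcommand{\upp}{\textit{\textbf{u}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\begin{center}
{\huge\textbf{Multiple Successive Rough Set\\[2mm] Approximations}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{8mm}

\noindent\textbf{Abstract.} Let $k\geq 2$ lower or upper approximations, based on equivalence relations $E_1,\dots,E_k$ on a finite set, be applied in succession. We ask when the resulting operator determines the relations. Gopaulsingh answered this for $k=2$, and we prove two characterisations for arbitrary $k$. The first assumes that all approximations after the first are of one kind, and that no cycle of at most $6k$ overlapping classes involves two non-consecutive relations. The decomposition is then unique iff every consecutive pair satisfies Gopaulsingh's conditions. Both assumptions are vacuous for $k=2$, and the bound $6k$ is optimal up to a constant factor. The second allows any pattern of lower and upper approximations. It assumes that the layered incidence graph is simple and that enough of the edges at each class lie on no short cycle. The operator then determines this graph, and its solutions correspond to certain decompositions of the graph into paths. Finally, for every fixed pattern with $k\geq3$, deciding uniqueness from the relations is coNP-hard. Hence no polynomial-time criterion covers all tuples unless $\mathrm P=\mathrm{NP}$.

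\vspace{4mm}
\noindent\textbf{Keywords:} Successive Approximations $\cdot$ Products of Equivalence Relations $\cdot$ Unique Decomposition

\section{Successive Approximations in Many Layers}

Suppose that a set is passed through $k$ rough approximations, each with its own equivalence relation, and that only the final result is visible. Do the results for all input sets identify the $k$ relations? For two layers, Gopaulsingh \cite{G} gave a complete answer in terms of four conditions on the way the classes of the two relations overlap. With two layers, one relation touches the input and the other touches the output. A third layer introduces a relation which touches neither, and a competing decomposition may perform part of its work earlier or later.

We will first extend the two-layer theorem to every $k$ (Theorem \ref{main}). If all approximations after the first are of one kind, and no short cycle of classes involves non-consecutive layers, then uniqueness is equivalent to the conditions of \cite{G} on consecutive pairs. For $k=2$ the assumptions hold automatically, so this contains the uniqueness theorems of \cite{G} for all four double operators. Next we will allow any pattern of lower and upper approximations. Under a different assumption on short cycles, called thickness, we describe all solutions of the operator (Theorem \ref{rigid}). In both results the assumption concerns only the given tuple, and competing tuples are arbitrary. We will then show that uniqueness is coNP-hard for every pattern with at least three layers (Theorem \ref{hard}). So, unless $\mathrm P=\mathrm{NP}$, an efficiently checkable criterion for all tuples exists only up to two layers.

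The closest earlier work is \cite{G}, and we know of no earlier characterisation of uniqueness for $k\geq3$. Iterated lower approximations also appear under the name of sequential rough sets \cite{FS}. Products of equivalence relations form the gossip monoid, whose membership problem was proved NP-complete by Fenner, Johnson and Kambites \cite{FJK}. Erlebach, Michail and Morawietz \cite{EMM} proved related hardness results for reachability in temporal graphs, and gave a polynomial algorithm when the mutually reachable pairs form a tree. Those are existence problems in which the number of factors is not prescribed. As in \cite{EMM}, our Section 4 starts from the mutually reachable pairs. Section 5 uses the path tracing of Karchmer and Wigderson \cite{KW}, which is also applied to wire lower bounds in \cite{BF}, together with a count of wires in the tradition of Nechiporuk (see \cite{JS}). Section 6 uses Margulis's graphs of large girth \cite{M} and the hardness of completing Latin squares \cite{C,CCS}.

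\section{Basic Concepts}

Throughout, $V$ is a set of $n\geq1$ points and $k\geq 2$. The lower and upper approximations \cite{P} of $X\subseteq V$ with respect to an equivalence relation $E$ are
\[
\low_E(X)=\{x \mid [x]_E\subseteq X\},\qquad \upp_E(X)=\{x \mid [x]_E\cap X\neq\emptyset\}.
\]
A \emph{tuple} is a sequence $\bE=(E_1,\dots,E_k)$ of equivalence relations on $V$. We write $[x]_i$ for $[x]_{E_i}$ and put $E_0=E_{k+1}=Id$. Relations are composed from left to right. Thus $(x,y)\in E_1\cdots E_k$ iff there is an \emph{$\bE$-chain} $x=x_0,x_1,\dots,x_k=y$, meaning that $x_{t-1}E_tx_t$ at each step $t$. The image of $X$ under a relation $R$ is written $XR$.

A \emph{pattern} is a word $w=O_k\cdots O_1$ in the letters $L$ and $U$. With this pattern, $\bE$ \emph{generates} the operator on subsets of $V$ whose $i$th step is $\low_{E_i}$ if $O_i=L$ and $\upp_{E_i}$ if $O_i=U$. A \emph{solution} of the operator is any tuple which generates it with the same pattern. We say that $\bE$ is \emph{unique for $w$} if it is the only solution of its operator. A pattern is \emph{straight} if $O_2=\dots=O_k$. All four patterns of length two are straight.

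The following conditions on a pair $(E,E')$ come from \cite{G}.
\begin{itemize}
\item[(i)] Distinct classes of $E'$ have distinct images under $\upp_E$.
\item[(ii)] Distinct classes of $E$ have distinct images under $\upp_{E'}$.
\item[(iii)] Every class of $E'$ meets some class of $E$ in exactly one point.
\item[(iv)] Every class of $E$ meets some class of $E'$ in exactly one point.
\end{itemize}

\begin{definition}
A tuple satisfies the \emph{pair conditions} for $w$ if, for each $1\leq i<k$, the pair $(E_i,E_{i+1})$ satisfies (i) and (iii), and also satisfies (ii) and (iv) when $O_i=O_{i+1}$.
\end{definition}

\noindent Theorems 4.4, 5.1, 6.3 and 7.1 of \cite{G} say that for $k=2$ the pair conditions are equivalent to uniqueness.

\section{Properties of Multiple Successive Approximations}

For straight patterns, the problem is one of factorising a relation.

\begin{proposition}\label{prod}
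Let $w$ be straight. Then $\bE$ and $\bH$ generate the same operator iff $H_1\cdots H_k=E_1\cdots E_k$ and, in case $O_1\neq O_2$, also $H_1=E_1$.
\end{proposition}

\begin{proof}
Complementing the input and the output interchanges $L$ and $U$, so we may assume that $O_2=U$. Let $R=E_1\cdots E_k$. If $O_1=U$, the operator is $X\mapsto XR$, which determines $R$. If $O_1=L$, it is $X\mapsto\low_{E_1}(X)R$. In this case the minimal sets with non-empty output are the classes of $E_1$, and the output of $[x]_1$ is $\{x\}R$.
\end{proof}

\noindent The merging and splitting argument of \cite{G} works for any number of layers.

\begin{proposition}\label{nec}
For any pattern $w$, a tuple which is unique for $w$ satisfies the pair conditions.
\end{proposition}

\begin{proof}
Let $(E,E')$ be a consecutive pair. If (i) fails, merge the two classes of $E'$ concerned. If (iii) fails, split the class of $E'$ concerned into two parts which meet the same classes of $E$. Neither change affects $E$ or $EE'$. If (ii) or (iv) fails, we may similarly change $E$ without affecting $EE'$. Now apply Proposition \ref{prod} to these two layers.
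\end{proof}

\begin{example}
The converse fails for three layers. Let $V=\{a,b,c\}$, $E=\{\{a,b\},\{c\}\}$ and $E'=\{\{a\},\{b,c\}\}$. Both $(E,E')$ and $(E',E)$ satisfy (i)--(iv). However, $EE'E=E'EE'=V\times V$, so $(E,E',E)$ is not unique for $LLL$.
\end{example}

\noindent To describe a further source of solutions, we stack the incidence graphs which \cite{G} attaches to pairs.

\begin{definition}
A \emph{network} on $V$ is a multigraph with vertices on levels $0,\dots,k+1$ and edges between consecutive levels, subject to the following. Levels $0$ and $k+1$ are copies of $V$, called \emph{inputs} and \emph{outputs}, and their vertices have degree one. Every other vertex, called \emph{inner}, has the same positive number of edges going down as going up. Isomorphisms of networks preserve levels and fix every input and output.

The network $N(\bE)$ has the classes of $E_i$ on level $i$. It has one edge from $[x]_i$ to $[x]_{i+1}$ for each $x\in V$ and $0\leq i\leq k$.
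\end{definition}

Every network on $V$ has $n$ edges between consecutive levels, and so $(k+1)n$ edges in all. A pattern makes a network into a monotone circuit. A vertex on level $i$ takes the AND of its lower neighbours if $O_i=L$ and their OR if $O_i=U$, and an output copies its neighbour. Identifying sets with their indicator vectors, $N(\bE)$ computes the operator generated by $\bE$.

A \emph{threading} of a network $N$ is a partition of its edges into rising paths $p_x$, $x\in V$, where $p_x$ runs from input $x$ to output $x$. It defines a tuple $\bH$, in which $xH_iy$ iff $p_x$ and $p_y$ meet on level $i$. The tuples obtained in this way are exactly those with $N(\bH)\cong N$. Hence we have the following.

\begin{proposition}\label{thread}
For any pattern, each threading of a network defines a solution of the operator which the network computes.
\end{proposition}

\section{Decomposing $L_k\cdots L_1$ and $U_k\cdots U_2L_1$ Approximations}

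When are the pair conditions sufficient? In this section we consider straight patterns, which are the two in the heading and their duals.

\begin{definition}
Let $G$ be the bipartite graph which joins each point of $V$ to the $k$ classes containing it. Here a class of $E_i$ has \emph{layer} $i$, and classes from different layers count as different vertices. The tuple $\bE$ is \emph{narrow} if, on every cycle of $G$ with at most $6k$ classes, the layers of any two classes differ by at most one.
\end{definition}

\noindent Every pair $(E_1,E_2)$ is narrow. Narrowness allows classes of any size, and any cycles within two consecutive layers. It has the following immediate consequence.
\begin{itemize}
\item[(N)] If two classes contain $x$ and are connected in $G-x$ by a walk with at most $6k$ classes, then their layers differ by at most one.
\end{itemize}

\noindent\textbf{Notation}: In the next three lemmas $\bE$ is narrow and $R=E_1\cdots E_k$. For $1\leq j\leq k$ we put
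\[
S_j=E_{j-1}E_j\cap E_jE_{j-1}.
\]
This relation is symmetric and contains $E_{j-1}$ and $E_j$.

\begin{lemma}\label{meet}
Let $1\leq i\leq k$. Suppose that the points $x,y$ are joined in $G$ by a walk in layers $\leq i$ and by a walk in layers $\geq i$, with fewer than $6k$ classes in total. Then $xE_iy$.
\end{lemma}

\begin{proof}
We may take the walks to be paths $\pi,\pi'$ from $x$ to $y$. Suppose that $y\notin C=[x]_i$. Let $u$ and $u'$ be the last points of $\pi$ and $\pi'$ which belong to $C$, and discard the parts of the paths before them. Neither path now visits the vertex $C$. So $\pi$ begins with a class of layer less than $i$, and $\pi'$ begins with a class of layer greater than $i$. Follow $\pi$ to its first vertex after $u$ which lies on $\pi'$, return along $\pi'$ to $u'$, and pass through $C$ to $u$ if $u\neq u'$. This is a cycle with at most $6k$ classes which contains both of the initial classes, contrary to narrowness.
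\end{proof}

\begin{lemma}\label{sym}
If $xRy$ and $yRx$, then $(x,y)\in S_j$ for some $j$. Moreover, any $(x,y)\in S_j$ is joined by a path with at most two classes, from layers $j-1$ and $j$, which avoids any one prescribed point other than $x$ and $y$.
\end{lemma}

\begin{proof}
Assume that $x\neq y$. There is a path from $x$ to $y$ with strictly increasing layers $a,\dots,b$, and one with strictly decreasing layers $a',\dots,b'$. If either has only one class, we are done. Otherwise, (N) applied at $x$ and at $y$ gives
\[
b'+1\leq a'\leq a+1\leq b\leq b'+1 .
\]
So the layers are $a,a+1$ and $a+1,a$, and $(x,y)\in S_{a+1}$.

For the second statement, write $xE_{j-1}mE_jy$ and $xE_jm'E_{j-1}y$. If $m\neq m'$, one of these walks avoids the prescribed point. If $m=m'$, then $xE_jy$ and one class suffices.
\end{proof}

\noindent The main step is to show that a competing solution cannot relate two points too early.

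\begin{lemma}\label{early}
Let $H_1\cdots H_k=R$. Suppose that all consecutive pairs of $\bE$ satisfy (ii), and that all except possibly the last satisfy (iii). Then $H_i\subseteq S_1\cup\dots\cup S_i$ for every $i$. Condition (ii) for $(E_1,E_2)$ may be replaced by the assumption $H_1=E_1$.
\end{lemma}

\begin{proof}
Each $H_t$ is symmetric and contained in $R$. By Lemma \ref{sym}, any part of an $\bH$-chain which avoids a given point yields a walk in $G$ which avoids that point, with at most two classes per step.

Suppose that the conclusion fails, first at $i$, for a pair $xH_iy$. Let $j>i$ be least with $(x,y)\in S_j$. Then $[x]_{j-1}\neq[y]_{j-1}$. Condition (ii) is available for $(E_{j-1},E_j)$, since $H_1=E_1$ would force $j>i\geq2$. So, after interchanging $x$ and $y$ if necessary, the class $A=[x]_{j-1}$ contains a point $z$ with $(y,z)\notin E_{j-1}E_j$. Note that $z\neq x$.

\vspace{2mm}
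\noindent\textbf{Claim 1:} $(y,z)\notin R$.

Otherwise let $m$ be the point reached after $j-1$ steps of an $\bE$-chain from $y$ to $z$. The points $y$ and $z$ are also joined, through $x$, by at most three classes from layers $j-1$ and $j$. Two applications of Lemma \ref{meet} give $yE_{j-1}m$ and $mE_jz$, contrary to the choice of $z$.

\vspace{2mm}
\noindent\textbf{Claim 2:} We have $j\geq3$, and some class $A_0\ni x$ of layer at most $j-2$ is connected to $z$ in $G-x$ by a walk with at most $2k$ classes.

Take an $\bH$-chain from $x$ to $z$, and let $t$ be the step at which it leaves $x$ for the last time. If $t\geq i$, then $yH_ix$ and the rest of the chain give $yRz$, contrary to Claim 1. So $t<i$, and in particular $t\leq j-2$. By the minimality of $i$, step $t$ yields a path from $x$ in layers $\leq t$. Let $A_0$ be its first class. The remaining steps avoid $x$, which proves the claim.

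\vspace{2mm}
Since $|A|\geq2$, condition (iii) for $(E_{j-2},E_{j-1})$ gives a point $v\in A-[x]_{j-2}$. Take an $\bH$-chain from $v$ to $x$. Let it first arrive at $x$ at step $s$, from the point $u$. If $s<i$, then $v$ and $x$ are joined in layers $\leq j-2$ as well as through $A$, and Lemma \ref{meet} gives $vE_{j-2}x$, which is false. So $s\geq i$. Now $yH_ixH_su$ shows that $yRu$. Let $\pi$ be a path in $G$ from $y$ to $u$ with strictly increasing layers.

In $G-x$, the class $A_0$ is connected to $u$ through $z$, $A$ and $v$, using at most $4k+1$ classes. Also $[x]_j$ is connected to $y$ in $G-x$ using at most two classes, because $(x,y)\in E_jE_{j-1}$ and $(x,y)\notin E_{j-1}$. Together with $\pi$, these walks use at most $5k+3\leq6k$ classes, so (N) applies to them.

If $\pi$ avoids $x$, then $A_0$ and $[x]_j$ contradict (N). Otherwise $\pi$ enters $x$ through a class $B$ and leaves it through a class $B'$. In $G-x$, the class $B$ is connected to $[x]_j$, so its layer is at least $j-1$. The class $B'$ is connected to $A_0$, so its layer is at most $j-1$. This is impossible, as the layers along $\pi$ strictly increase.
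\end{proof}

\subsection{Characterising Unique Solutions}

\begin{theorem}\label{main}
Let $k\geq2$, let $w$ be a straight pattern and let $\bE=(E_1,\dots,E_k)$ be narrow. Then $\bE$ is unique for $w$ iff it satisfies the pair conditions for $w$. In particular, a narrow tuple is the unique solution of its $L_k\cdots L_1$ operator iff every consecutive pair satisfies (i)--(iv).
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{nec}. Assume the pair conditions and let $\bH$ be any solution. By Proposition \ref{prod} and Lemma \ref{early}, any two $H_i$-related points are joined by at most two classes from layers $\leq i$.

Reversing both tuples replaces $R$ by its converse, and interchanges (i) with (ii) and (iii) with (iv). Since Lemma \ref{early} does not require (iii) of the last pair, it applies to the reversed tuples even when $O_1\neq O_2$. So $H_i$-related points are also joined by at most two classes from layers $\geq i$. Lemma \ref{meet} now gives $H_i\subseteq E_i$ for all $i$.

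It remains to show that no class $C$ of $E_i$ is split by $H_i$. If $O_1\neq O_2$ then $H_1=E_1$, so in that case we may assume $i\geq2$. Put
\[
C^-=\{x\in C\mid [x]_{i-1}\cap C=\{x\}\},\qquad C^+=\{x\in C\mid [x]_{i+1}\cap C=\{x\}\}.
\]
Both sets are non-empty, by (iii) and (iv) or because $E_0=E_{k+1}=Id$. Their union is $C$. Indeed, if $x\in C$ lay in neither, then $[x]_{i-1}$ and $[x]_{i+1}$ would be connected through $C$ in $G-x$, contrary to (N).

Let $x\in C^-$ and $y\in C^+$, and take an $\bH$-chain $x=x_0,\dots,x_k=y$. It is also an $\bE$-chain. If $i>1$, then $x_{i-1}$ is joined to $x$ in layers $\leq i-1$, and also, through $y$ and $C$, in layers $\geq i$. Lemma \ref{meet}, applied with $i-1$ and with $i$, gives $x_{i-1}\in[x]_{i-1}\cap C$. So $x_{i-1}=x$, which also holds if $i=1$. Symmetrically $x_i=y$, and hence $xH_iy$. Every point of $C^-$ is thus $H_i$-related to every point of $C^+$, so $C$ is a class of $H_i$.
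\end{proof}

\subsection{Limits of the Pair Conditions}

The cycle bound in the definition of narrowness has to grow linearly with $k$.

\begin{example}\label{tiling}
Let $k\geq5$. By Poincar\'e's polygon theorem, the half-turns about the midpoints of the sides of a regular hyperbolic $k$-gon with angles $2\pi/k$ generate the group
\[
\langle s_1,\dots,s_k\mid s_1^2=\dots=s_k^2=s_1s_2\cdots s_k=1\rangle .
\]
Its Cayley graph is the graph of the regular tiling $\{k,k\}$, which has girth $k$. A finitely generated linear group is residually finite, so some finite quotient $V$ also has a Cayley graph of degree $k$ and girth $k$.

Let $E_i$ have the classes $\{x,xs_i\}$. Then $G$ has no cycle with fewer than $k$ classes. All consecutive pairs satisfy (i)--(iv), since a failure would give a cycle with at most four classes. Now let $p_x$ use, between levels $i$ and $i+1$ of $N(\bE)$, the edge of the point $xs_1\cdots s_i$. This is a threading. Its second relation pairs $x$ with $xs_1s_2s_1\neq xs_2$. By Proposition \ref{thread}, $\bE$ is not unique for any pattern. So Theorem \ref{main} becomes false if $6k$ is replaced by $k-1$.
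\end{example}

\begin{remark}\label{two}
Theorem \ref{main} also fails for every pattern whose letter changes at least twice. Choose $j$ with $O_j=O_1\neq O_{j-1}$, and put $E_1=\dots=E_{j-1}=Id$. Let $E_j,\dots,E_k$ have classes of size two and form no cycle with at most $6k$ classes. Such relations come, as above, from a finite quotient of a free product of groups of order two. This tuple is narrow and satisfies the pair conditions. However, replacing $E_1$ by $E_j$ preserves the operator, because approximations are idempotent.
\end{remark}

\section{Decomposing Approximations with an Arbitrary Pattern}

When lower and upper approximations alternate, a later layer can erase the effect of an earlier one, and Proposition \ref{prod} is not available. We will instead count the edges which a competing network needs.

\begin{definition}
An edge of a network is \emph{free} if it lies on no cycle of length at most $6k$, and \emph{bound} otherwise. The network is \emph{thick} if it has no parallel edges and, at each inner vertex, at least three and at least two thirds of the edges going down are free, and the same holds for the edges going up. A tuple $\bE$ is thick if $N(\bE)$ is.
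\end{definition}

\noindent Unlike narrow tuples, thick tuples may have short cycles through many layers. Fix a thick network $N$ and a pattern, and let $F$ be the operator computed. Cycles contain only inner vertices, so a free edge is a bridge in any subgraph which contains it and has at most $6k$ inner vertices. This gives the following.
\begin{itemize}
\item[(B)] A closed walk which visits at most $6k$ inner vertices traverses each free edge equally often in the two directions.
\end{itemize}
A rising path $p$ from an input $v_p$ to an output $z_p$ is \emph{admissible} if it has no two consecutive bound edges.

\begin{lemma}\label{helly}
(a) A segment of an admissible path is the only rising path between its ends.

\noindent(b) A non-empty family of pairwise intersecting admissible paths has a common vertex.
\end{lemma}

\begin{proof}
(a) Another rising path would leave the segment and rejoin it, forming a cycle of length at most $2k$. As there are no parallel edges, this cycle would contain two consecutive edges of the segment.

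(b) For three paths $p,q,r$, choose common vertices $u_{pq},u_{qr},u_{pr}$ of the pairs. Name the paths so that the levels of these vertices are non-decreasing in this order. By (a), the rising path from $u_{pq}$ along $q$ to $u_{qr}$, and then along $r$ to $u_{pr}$, lies in $p$. So any three of the paths have a common vertex. For fixed $p$, the sets $p\cap q$ are segments of $p$ by (a), and they intersect pairwise. Hence they have a common vertex.
\end{proof}

Next we attach two test sets to each admissible path $p$. At every vertex other than an input, fix a free edge going down. The \emph{$p$-choice} at a vertex is the downward edge of $p$ if the vertex lies on $p$, and the fixed free edge otherwise. A \emph{$1$-descent} for $p$ is a falling path from $z_p$ which takes the $p$-choice at every OR vertex. A \emph{$0$-descent} is one which takes it at every AND vertex. Let $X_p$ and $Y_p$ be the sets of inputs reached by $1$-descents and by $0$-descents respectively. By induction on the level, every vertex of a $1$-descent has value $1$ on $X_p$, and every vertex of a $0$-descent has value $0$ on $V-Y_p$. So
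\begin{equation}\label{tests}
z_p\in F(X_p),\qquad z_p\notin F(V-Y_p).
\end{equation}

Call two admissible paths \emph{compatible} if they share a vertex or some $4$-cycle contains an edge of each.

\begin{lemma}\label{cert}
Let $p$ and $q$ be admissible.

\noindent(a) A $1$-descent and a $0$-descent for $p$ intersect exactly in a segment of $p$ containing $z_p$. Hence $X_p\cap Y_p=\{v_p\}$.

\noindent(b) If $X_p\cap Y_q$ and $X_q\cap Y_p$ are both non-empty, then $p$ and $q$ are compatible.
\end{lemma}

\begin{proof}
All vertices of an inner level have the same type, and a bound $p$-choice must be an edge of $p$. This gives the first of the following facts, and the second follows by taking $q=p$.
\begin{itemize}
\item[$(*)$] If a $1$-descent for $p$ and a $0$-descent for $q$ both use bound edges between the same two levels, then the first edge lies on $p$ or the second lies on $q$.
\item[$(**)$] There are no two consecutive steps at which a $1$-descent and a $0$-descent for $p$ both use bound edges.
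\end{itemize}

(a) As long as the two descents agree, they follow $p$. If they separated and met again, they would form a cycle of length at most $2k$ spanning at least two steps, contrary to $(**)$. The path $p$, read downwards, is a descent of both kinds.

(b) Assume that $p$ and $q$ are disjoint. Take a $1$-descent $\alpha$ for $p$ and a $0$-descent $\beta$ for $q$ which meet, and stop them at their first common vertex $M$. Similarly, take a $1$-descent $\alpha'$ for $q$ and a $0$-descent $\beta'$ for $p$, stopped at their first common vertex $M'$. By (a), $M\neq M'$. Let $P\in p$ be the last common vertex of $\alpha$ and $\beta'$, and let $Q\in q$ be that of $\alpha'$ and $\beta$. Discard the parts of the descents before $P$ and $Q$.

Consider the closed walk down $\alpha$, up $\beta$, down $\alpha'$ and up $\beta'$. It visits at most $4k$ inner vertices and uses no edge in both directions. By (B), all its edges are bound.

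Write $P^-$ and $Q^-$ for the vertices just below $P$ on $p$ and just below $Q$ on $q$. Suppose that $M\notin\{P,Q\}$. By $(*)$, the last edge of $\alpha$ lies on $p$ or the last edge of $\beta$ lies on $q$. By Lemma \ref{helly}(a), that descent is a segment of the admissible path, so it has just one edge. Thus $M\in\{P^-,Q^-\}$. The same argument applies to $M'$.

If neither $M$ nor $M'$ is in $\{P,Q\}$, then $\{M,M'\}=\{P^-,Q^-\}$, and both vertices lie below both $P$ and $Q$. So $P$ and $Q$ are on the same level, and the closed walk is the required $4$-cycle.

Otherwise we may assume by symmetry that one of $M,M'$ is $P$. Then $Q$ lies above $P$. The other of $M,M'$ lies below $P$, so it is $P^-$. The descents $\alpha'$ and $\beta$ run from $Q$ to $P$ and $P^-$, in some order. By $(**)$, $Q$ is just one level above $P$. By $(*)$, one of these descents begins with the edge $QQ^-$, and $Q^-\neq P$. Hence $Q,Q^-,P^-,P$ is the required $4$-cycle.
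\end{proof}

\begin{lemma}\label{anchor}
Let $\cQ$ be a non-empty family of pairwise compatible admissible paths. Either the paths have a common vertex, or we can choose a bound edge on each of them so that any two chosen edges are connected by a path of at most four bound edges.
\end{lemma}

\begin{proof}
Suppose that there is no common vertex. By Lemma \ref{helly}(b), $\cQ$ contains disjoint paths $q_1,q_2$. Let $Z$ be a $4$-cycle containing an edge of each. It is enough to show that every $p\in\cQ$ has a bound edge which is connected to $Z$ by at most one bound edge.

For $s=1,2$ we define a walk $W_s$ from $Z$ to $p$. If $q_s$ meets $p$, take a shortest segment of $q_s$ from $Z$ to $p$. Otherwise take a $4$-cycle containing an edge of $q_s$ and an edge of $p$, follow a shortest segment of $q_s$ from $Z$ to this cycle, and cross to $p$ by one of its edges.

Join the ends of $W_1$ and $W_2$ along $p$, and their beginnings along $Z$. The resulting closed walk visits at most $3k$ inner vertices and uses no free edge twice. By (B), it has no free edge. The edges of $q_s$ next to its edge in $Z$ are free, so the segments of $q_1$ and $q_2$ are trivial. If some $W_s$ has a crossing edge, this connects $Z$ to a bound edge of $p$. If neither has, then $p$ joins two distinct vertices of $Z$ by bound edges, and again we are done.
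\end{proof}

\noindent For such a family, fix a common vertex or a choice of edges as in the lemma. The \emph{anchor} of $p\in\cQ$ is this vertex, or the edge chosen on $p$. The \emph{height} of a vertex is its level, and the height of an edge is the mean of the levels of its ends.

\vspace{2mm}
We now give the paths weights. Let an inner vertex have $d$ edges on each side, with $r$ free edges going down and $r'$ free edges going up. For a downward edge $e$ and an upward edge $f$ at this vertex, put
\[
\tau(e,f)=\begin{cases}
(r+r'-d)/(rr') & \text{if $e$ and $f$ are free},\\
1/r' & \text{if $e$ is bound and $f$ is free},\\
1/r & \text{if $e$ is free and $f$ is bound},\\
0 & \text{if $e$ and $f$ are bound}.
\end{cases}
\]
Every row and column of $\tau$ sums to $1$. By thickness, the first three values lie in $(0,1/3]$. Also, for a fixed free edge, the sum of $\tau$ over the bound edges on the other side is at most $(d/3)/(2d/3)=1/2$.

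Let $\mu(p)>0$ be the product of $\tau$ over the inner vertices of an admissible path $p$. Since the rows and columns sum to $1$, the total weight of the admissible paths containing a given rising segment is the product of $\tau$ over the interior vertices of that segment. In particular, the paths through any one edge have total weight $1$, and all the paths together have weight $n$.

\begin{lemma}\label{cap}
Let $\cQ$ and $\cQ'$ be families as in Lemma \ref{anchor}, with anchors fixed. Let $p\in\cQ\cap\cQ'$, and suppose that the height of its anchor for $\cQ'$ exceeds that of its anchor for $\cQ$ by $\delta\geq1$. Then
\[
\mu(\cQ\cap\cQ')\leq\frac1{2\delta-1}.
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the segment of $p$ from the top $u$ of the first anchor to the bottom $u'$ of the second. Let $m$ be its number of edges, and let $c\in\{0,1,2\}$ be the number of the two anchors which are edges. Then $\delta=m+c/2$. We have $m\geq1$, because $p$ has no two consecutive bound edges.

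Let $q\in\cQ\cap\cQ'$. Its two anchors are connected by bound edges to $u$ and to $u'$ respectively. These connections, with $p$ and $q$, involve at most $2k+6\leq6k$ inner vertices.

If the anchor for $\cQ$ is a vertex, then $u\in q$. Suppose that the anchors for $\cQ$ are edges. Then the lowest edge $f$ of $\sigma$ is free. Apply (B) to the closed walk formed by $\sigma$, the two connections and a segment of $q$. It shows that $f$ lies on $q$, so again $u\in q$. By (B) once more, the segment of $q$ between $u$ and its anchor for $\cQ$ has no free edge. As $q$ is admissible, this anchor is incident with $u$. It is not $f$, so $q$ enters $u$ by a bound edge.

Symmetrically, $u'\in q$, and $q$ leaves $u'$ by a bound edge if the anchors for $\cQ'$ are edges. By Lemma \ref{helly}(a), $q$ contains $\sigma$. Therefore $\mu(\cQ\cap\cQ')\leq3^{-(m-1)}2^{-c}$. Finally,
\[
3^{m-1}2^c\geq(2m-1)(1+c)\geq2m-1+c=2\delta-1.\qedhere
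\]
\end{proof}

\subsection{Characterising Unique Solutions}

\begin{theorem}\label{rigid}
Let $N$ be a thick network, let $w$ be any pattern, and let $F$ be the operator computed. A tuple $\bH$ is a solution of $F$ iff $N(\bH)\cong N$, and the solutions are in bijection with the threadings of $N$. In particular, a thick tuple $\bE$ is unique for $w$ iff $N(\bE)$ has only one threading, a condition which does not depend on $w$.
\end{theorem}

\begin{proof}
Isomorphic networks compute the same operator. Conversely, let $\bH$ be a solution and put $N'=N(\bH)$.

We first trace each admissible path $p$ of $N$ through $N'$, as in \cite{KW}. Say that a vertex of $N'$ \emph{separates} $p$ if it has value $1$ on $X_p$ and value $0$ on $V-Y_p$. By \eqref{tests}, the output $z_p$ separates $p$. A separating vertex which is not an input has a separating lower neighbour, whether it computes AND or OR. By Lemma \ref{cert}(a), the only separating input is $v_p$. So we may fix a rising path $\hat p$ in $N'$ from $v_p$ to $z_p$, all of whose vertices separate $p$.

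For a vertex $h$ of $N'$, let $\cQ_h=\{p\mid h\in\hat p\}$. If $p,q\in\cQ_h$, then $h$ has value $1$ on $X_p$ and $0$ on $V-Y_q$. By monotonicity, $X_p\cap Y_q\neq\emptyset$, and likewise $X_q\cap Y_p\neq\emptyset$. By Lemma \ref{cert}(b), the paths in $\cQ_h$ are pairwise compatible. Fix anchors for each non-empty $\cQ_h$. When $h$ is an input or an output, use the corresponding vertex of $N$.

For an edge $e$ of $N'$, let $\lambda(e)$ be the total weight of the paths $p$ with $e\in\hat p$. If $e\in\hat p$ rises from $h$ to $h'$, let $\delta(p,e)$ be the height of the anchor of $p$ for $\cQ_{h'}$ minus that for $\cQ_h$. This is a multiple of $1/2$, and
\begin{equation}\label{cost}
1/\lambda(e)\geq2\delta(p,e)-1 .
\end{equation}
For $\delta(p,e)\geq1$ this follows from Lemma \ref{cap}. For $\delta(p,e)<1$ it holds strictly, since the right side is at most $0$. The $k+1$ values of $\delta$ along $\hat p$ sum to $k+1$, and hence so do the right sides of \eqref{cost}. As $N'$ has $(k+1)n$ edges, we obtain
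\[
(k+1)n\ \geq\ |\{e\mid\lambda(e)>0\}|\ =\ \sum_p\mu(p)\sum_{e\in\hat p}\frac1{\lambda(e)}\ \geq\ (k+1)\sum_p\mu(p)\ =\ (k+1)n .
\]

So equality holds throughout. Every edge of $N'$ lies on some $\hat p$, and every $\delta(p,e)$ is at least $1$ and therefore equal to $1$. For $h$ on level $i$, the anchors for $\cQ_h$ thus have height $i$. Since this is an integer, they are a single common vertex $\theta(h)$ on level $i$ of $N$. The map $\theta$ sends each $\hat p$ onto $p$. It therefore maps the edges of $N'$ onto those of $N$, and it does so bijectively because their numbers are equal.

Let $C$ be an inner vertex of $N$. Two edges at $C$ with $\tau>0$ are consecutive on some admissible path, so their preimages meet at a vertex of $\theta^{-1}(C)$. Each side of $C$ has a free edge, which has $\tau>0$ with every edge on the other side. So the preimages of all edges at $C$ meet at one vertex, and $|\theta^{-1}(C)|=1$. Hence $\theta$ is an isomorphism.

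Thus every solution comes from a threading. Two threadings which define the same tuple differ by an automorphism of $N$. By Lemma \ref{helly}(a), an automorphism fixes every admissible path, and hence every edge. So the two threadings are equal.
\end{proof}

\begin{corollary}
If every class of $\bE$ has at least three points and $N(\bE)$ has no cycle of length at most $6k$, then $\bE$ is unique for each of the $2^k$ patterns.
\end{corollary}

\begin{proof}
The network is thick and all its edges are free. By Lemma \ref{helly}(a), it has only one threading.
\end{proof}

\section{Deciding Uniqueness for Three or More Layers}

Could some longer list of easily checked conditions cover all tuples? We use Theorem \ref{rigid} to show that it could not, unless $\mathrm P=\mathrm{NP}$. In this section $k$ is fixed, and a tuple is given by listing its classes.

\begin{lemma}\label{thicken}
From a network $N_0$ without parallel edges we can construct, in polynomial time, a thick network $N$ consisting of one or more disjoint copies of $N_0$ and some additional paths. The threadings of $N$ consist exactly of these additional paths together with one threading of each copy.
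\end{lemma}

\begin{proof}
Let $N_0$ have $n_0$ inputs and put $m=3n_0(k-1)$. Following Margulis \cite{M}, we first find elements $g_1,\dots,g_m$ of a finite group $\Gamma$ such that no non-empty reduced word of length at most $6k$ in them equals $1$. By Sanov's theorem \cite{S}, the matrices $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group. Hence so do
\[
g_s=A^sBA^{-s}=\begin{pmatrix}1+4s&-8s^2\\2&1-4s\end{pmatrix},\qquad 1\leq s\leq m .
\]
A word of length at most $6k$ in these matrices and their inverses has entries of absolute value at most $(13m^2)^{6k}$. So we may take $\Gamma=SL_2(\mathbb Z/\nu\mathbb Z)$ with $\nu=(13m^2)^{6k}+2$. Its order is polynomial in $n_0$.

Partition the edges of $N_0$ into $n_0$ rising paths from inputs to outputs, without requiring their ends to match. This is possible because each inner vertex has equally many edges on its two sides. List each path three times, and give each entry of the list its own $k-1$ generators from $g_1,\dots,g_m$. Take a copy $N_0\times\{g\}$ for every $g\in\Gamma$. For each entry, with inner vertices $C_1,\dots,C_k$ and generators $\gamma_1,\dots,\gamma_{k-1}$, and for each $g\in\Gamma$, add a new point. Join its input to its output by a path of new edges through
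\[
(C_1,g),\ (C_2,g\gamma_1),\ \dots,\ (C_k,g\gamma_1\cdots\gamma_{k-1}).
\]

If we contract each copy to a vertex, the new edges between inner vertices become distinct edges of the Cayley graph of $\Gamma$ with respect to $g_1,\dots,g_m$. This graph has girth greater than $6k$, so all new edges are free. On each side of each inner vertex there are three times as many new edges as old ones. Hence $N$ is thick. Each new path is admissible, so by Lemma \ref{helly}(a) it belongs to every threading. Removing these paths leaves the disjoint copies of $N_0$.
\end{proof}

We need two published results. Deciding whether a partial Latin square has a completion is NP-complete \cite{C}. Given a partial Latin square together with one completion, deciding whether it has another is also NP-complete \cite{CCS}.

\begin{theorem}\label{hard}
Fix $k\geq3$ and any pattern $w$ of length $k$. Deciding whether a given tuple is unique for $w$ is coNP-hard, even for tuples in which every consecutive pair satisfies (i)--(iv). The problem is coNP-complete when restricted to thick tuples. If $w$ is straight, it is coNP-complete without restriction.
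\end{theorem}

\begin{proof}
Given a partial Latin square with at least one empty cell, we form a network $N_0$ on the set of empty cells. It is a layered form of the defect graph used in \cite{C}. Levels $1$, $2$ and $3$ consist of the rows, the symbols and the columns. Join the input of each empty cell to its row. Join each symbol to every row and every column from which it is missing. Join each column to the output of each of its empty cells by a separate path, with new vertices on levels $4,\dots,k$. Delete isolated vertices.

A row or column has as many empty cells as missing symbols, and a symbol is missing from as many rows as columns. So $N_0$ is a network, and it has no parallel edges. A threading assigns a symbol to each empty cell in such a way that every row and column receives each of its missing symbols once. Thus the threadings of $N_0$ correspond exactly to the completions.

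Form $N$ by Lemma \ref{thicken}. A given completion, used in every copy, defines a threading of $N$ and hence a thick tuple $\bE$. By Theorem \ref{rigid}, $\bE$ is unique for $w$ iff there is no other completion. This proves coNP-hardness for thick tuples.

In a thick tuple, consecutive pairs satisfy (iii) and (iv) because there are no parallel edges. They also satisfy (i) and (ii). Indeed, if two vertices had the same neighbours on one side, then all their edges on that side would lie on $4$-cycles.

For membership in coNP, non-uniqueness of a thick tuple is certified by a second threading. For a straight pattern it is certified by a second solution, which can be checked by Proposition \ref{prod}.
\end{proof}

\noindent The same construction gives a version of the hardness theorem of \cite{FJK} with a fixed number of factors.

\begin{corollary}
For each fixed $k\geq3$, deciding whether a given relation on a finite set is a product of $k$ equivalence relations is NP-complete.
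\end{corollary}

\begin{proof}
Membership in NP is clear. From a partial Latin square form $N$ as above, and let $vRz$ iff there is a rising path from input $v$ to output $z$. With the pattern $U\cdots U$, the network computes $X\mapsto XR$. By Theorem \ref{rigid}, $R$ is a product of $k$ equivalence relations iff $N$ has a threading, that is, iff the square has a completion.
\end{proof}

\section{Conclusion}

The conditions found in \cite{G} for two layers characterise uniqueness for any number of layers, provided that the pattern is straight and the tuple is narrow. For thick tuples and arbitrary patterns, the operator determines the whole network, and the only ambiguity lies in how the points are threaded through it. From three layers on, that ambiguity alone makes uniqueness coNP-hard for every pattern.

Two questions remain open. Theorem \ref{main} and Remark \ref{two} settle whether the pair conditions suffice for narrow tuples, except for patterns whose only change of letter comes after the second layer or later. We also do not know whether unrestricted uniqueness lies in coNP for every pattern.

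\end{document}
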